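# Fault-Tolerant Sparsifiers of Optimal Size for Dynamic Graph Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A fault-tolerant (*FT*) sparsifier is a sparse re-weighted subgraph that still approximates the graph Laplacian within $1\pm\epsilon$ after $f$ vertices or edges are deleted. Zhu et al. (2019) introduced these subgraphs to speed up learning on changing graphs. Their analysis covers one fault set fixed in advance. Covering all fault sets at once has so far cost $fn/\epsilon^2$ edges, times polylogarithmic factors, on an $n$-vertex graph. We prove that $O(fn/\epsilon+n/\epsilon^2)$ edges suffice for every weighted graph, simultaneously for all sets of at most $f$ faulty vertices and edges. The construction is deterministic and takes polynomial time. A matching lower bound shows that the worst-case size is $\Theta(\min\{n^2,\ fn/\epsilon+n/\epsilon^2\})$, for both kinds of faults and for both spectral and cut sparsifiers. We also give a nearly linear time construction. It uses $O(fn/\epsilon+n\log n/\epsilon^2)$ edges for all fault sets, and $O(fn+n\log n/\epsilon^2)$ edges for a fault set fixed in advance.

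## 1. Introduction

Many estimators on graphs use the Laplacian to penalize signals that change quickly along edges. Let $G(V,E,W)$ be a weighted graph with $n$ vertices, $m$ edges and Laplacian $L_G$. Given observations $y\in\mathbb R^V$ and $\lambda>0$, *Laplacian-regularized estimation* returns

$$\hat\beta=\arg\min_{\beta\in\mathbb R^V}\ \|y-\beta\|^2+\lambda\,\beta^TL_G\beta. \tag{1}$$

The cost of solving (1) grows with $m$. It can be reduced by replacing $G$ with a spectral sparsifier, and the same is true for graph semi-supervised learning (Sadhanala et al., 2016; Calandriello et al., 2018).

An ordinary sparsifier can lose its guarantee after a single deletion. Zhu et al. (2019) therefore asked for a sparse subgraph $H$ such that $H-F$ approximates $G-F$ whenever $F$ consists of at most $f$ vertices or edges. Such a subgraph is computed once and then follows the graph as parts of it fail and recover. For a parameter $\rho>1$, their main theorem gives the size bound

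$$O\big(fn\log\rho+n\log^2n\log^3\rho/\epsilon^2+m/\rho\big). \tag{2}$$

Two guarantees must be distinguished. The definition of an *FT* sparsifier requires one subgraph to work for *all* fault sets. The proof of (2) fixes the fault set before applying a concentration inequality, so it shows that *each* fault set is handled with high probability. Oko et al. (2022) pointed this out and called the second guarantee *weak*. The difference matters when updates depend on earlier outputs, or when failures are chosen by someone who knows $H$.

A union bound over the $n^{O(f)}$ fault sets gives the full guarantee, but multiplies the $\epsilon^{-2}$ term by $f$. This leaves two questions. Must the costs of accuracy and fault tolerance multiply? Are any logarithmic factors necessary?

**Our Contribution.** We answer both questions negatively and determine the optimal size up to a constant factor.

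| Result | Fault sets covered | Faults | Number of edges |
|---|---|---|---|
| Zhu et al. (2019) | each | vertices or edges | bound (2) |
| The same, with a union bound | all | vertices or edges | $fn\,\mathrm{polylog}(n)/\epsilon^2$ |
| Remark of Oko et al. (2022) | all | edges | $O(fn\log^2n/\epsilon^2)$ |
| **Theorem 1** | all | mixed | $O(fn/\epsilon+n/\epsilon^2)$ |
| Theorem 4(a), nearly linear time | all | mixed | $O(fn/\epsilon+n\log n/\epsilon^2)$ |
| Theorem 4(b), nearly linear time | each | mixed | $O(fn+n\log n/\epsilon^2)$ |

Theorem 6 shows that Theorem 1 is optimal, even if only cuts are preserved. In particular, up to $1/\epsilon$ adversarial vertex failures can be tolerated within the asymptotic size of an optimal ordinary sparsifier. The construction depends only on an edge budget, so one subgraph serves all values of $f$.

The lower bound also shows that (2) cannot hold for all fault sets at once. Under the weak guarantee, Theorem 4(b) improves (2) by removing every dependence on $\rho$ and one factor of $\log n$.

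## 2. Background

**Graph Sparsification.** Cut sparsifiers are due to Benczúr & Karger (1996), and spectral sparsifiers to Spielman & Teng (2011). Sampling by effective resistance gives $O(n\log n/\epsilon^2)$ edges (Spielman & Srivastava, 2011). Batson et al. (2012) achieved $O(n/\epsilon^2)$ edges, which is optimal already for cuts (Andoni et al., 2016).

The optimal size can also be reached by repeatedly removing a constant fraction of the edges according to a coloring of low discrepancy. The coloring may come from the solution of the Kadison–Singer problem (Marcus et al., 2015; Srivastava, 2013) or from partial coloring (Reis & Rothvoss, 2020). We use this iteration, with the discrepancy theorem of Kyng et al. (2020) and its algorithmic form by Ezeunala & Jiang (2026).

**Dynamic Graph Sparsification.** Abraham et al. (2016) maintain sparsifiers under arbitrary edge updates, and Bernstein et al. (2022) treat adaptive updates. These data structures keep choosing new edges and weights. An *FT* sparsifier makes its choices once, and in return covers only graphs that differ from the original by a bounded number of faults.

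**Fault-Tolerant Subgraphs.** *FT* spanners of general graphs were first constructed by Chechik et al. (2010). Zhu et al. (2019) combined such spanners with the iterative sampling of Koutis & Xu (2016). Oko et al. (2022) extended that approach to hypergraphs and saved polylogarithmic factors for weak edge-fault tolerance. For graphs, their size bound is $O(n\log^2n/\epsilon^2)$ before faults are taken into account.

Robust coresets address related questions (In et al., 2025). In particular, Prabhu et al. (2026) show that an additive overhead proportional to $f/\epsilon$ protects a coreset against $f$ corrupted entries. In those models a fault affects one summand of the objective. A faulty vertex can remove $n-1$ summands of a Laplacian.

Our analysis borrows two further ideas. Random vertex-induced subgraphs are a standard tool for vertex faults in spanners (Dinitz & Krauthgamer, 2011; Bodwin & Patel, 2019). Bounding the total of leverage scores measured inside a uniform sample is due to Cohen et al. (2015). The new step is to average the whole projection matrix of the sampled subgraph and to solve a discrepancy problem on its *off-diagonal* part.

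**Notation and Definition.** Graphs are simple and undirected, with positive weights. Orient the edges arbitrarily and put $b_e=\sqrt{W(e)}\,(\mathbf 1_u-\mathbf 1_v)$ for $e=(u,v)$. Let $B$ be the matrix with rows $b_e^T$, so that $L_G=B^TB$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $H\approx_\epsilon G$ for

$$(1-\epsilon)L_G\preceq L_H\preceq(1+\epsilon)L_G .$$

A *fault set* is a set $F\subseteq V\cup E$. Let $E_F$ consist of the edges that belong to $F$ or have an endpoint in $F$. We keep faulty vertices as isolated vertices, so $L_{G-F}=\sum_{e\notin E_F}b_eb_e^T$.

For $S\subseteq V$, let $G[S]$ be the induced subgraph and $E(S)$ its edge set. Let $P_S$ be the coordinate projection of $\mathbb R^E$ onto $E(S)$. Let $\Pi_S$ be the orthogonal projection onto the column space of $P_SB$. Then

$$0\preceq\Pi_S\preceq P_S,\qquad \operatorname{tr}\Pi_S\le|S|. \tag{3}$$

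For $e,g\in E(S)$ we have $(\Pi_S)_{eg}=b_e^TL_{G[S]}^+b_g$, and all other entries vanish. In particular, $(\Pi_S)_{ee}=W(e)R_{G[S]}(e)$ for $e\in E(S)$, where $R$ denotes effective resistance.

An event holds *with high probability* (w.h.p.) if its probability is at least $1-n^{-c}$. Here $c$ is any prescribed constant, and hidden constants may depend on it. The notation $\tilde O$ hides factors polylogarithmic in $n$ and in the ratio of the largest weight to the smallest.

## 3. FT Spectral Sparsifiers

We use the definition of Zhu et al. (2019), extended to mixed faults. Section 3.1 gives the optimal construction, and Section 3.2 gives the fast one.

**Definition 1.** *A re-weighted subgraph $H$ of $G$ is an $f$-**FT** $(1\pm\epsilon)$-**spectral sparsifier** if $H-F\approx_\epsilon G-F$ for every fault set $F$ with $|F|\le f$. It is $f$-**VFT** ($f$-**EFT**) if this is required only for $F\subseteq V$ ($F\subseteq E$). A random $H$ is **weakly** $f$-FT if, for each fixed $F$ with $|F|\le f$, the approximation holds w.h.p.*

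### 3.1. Proposed Algorithms

Our main result is the following.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every weighted $n$-vertex graph $G$ and every integer $d\ge32$, there is a re-weighted subgraph $H$ with at most $dn$ edges such that*

$$H-F\approx_{\epsilon_F}G-F,\qquad \epsilon_F=C\left(\frac1{\sqrt d}+\frac{|F|}{d}\right),$$

*for every fault set $F$ with $\epsilon_F\le1$. In particular, for all $f\ge0$ and $\epsilon\in(0,1)$, the graph $G$ has an $f$-FT $(1\pm\epsilon)$-spectral sparsifier with*

$$O(fn/\epsilon+n/\epsilon^2)$$

*edges. For rational weights, $H$ can be computed in deterministic polynomial time.*

The quadratic form $x^TL_{G-F}x$ is the squared norm of the vector obtained from $Bx$ by erasing the entries in $E_F$. Each fault set gives a different subspace of such vectors. We handle them together by constructing, for most edges $e$, one linear rule that predicts entry $e$ from the other entries. The rule is an average over small random induced subgraphs. A small subgraph usually avoids the faults, so the same rule is accurate for every small $F$. It then suffices to balance the predictions, which is a single discrepancy problem that does not involve $F$.

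Call a random set $S\subseteq V$ a *$p$-sample* if $\Pr[X\subseteq S]=p^{|X|}$ for every set $X$ of at most three vertices. Any set of three or more vertices then lies in $S$ with probability at most $p^3$. Given a $p$-sample, define

$$Q=\frac{\mathbb E[\Pi_S]}{p^2},\qquad \tau_e=Q_{ee},\qquad D=\operatorname{diag}(\tau_e)_{e\in E}. \tag{4}$$

Thus $\tau_e$ is the expectation of $W(e)R_{G[S]}(e)$ conditioned on $e\in E(S)$. For an edge with $\tau_e\le1/2$, the prediction rule is the vector

$$t_e=\frac{(Q-D)\mathbf 1_e}{1-\tau_e}\in\mathbb R^E. \tag{5}$$

For a set $A$ of such edges and signs $\sigma\in\{\pm1\}^A$, put

$$\Delta(\sigma)=\Big\|\sum_{e\in A}\sigma_et_et_e^T\Big\| .$$

Algorithm 1 performs one round, and Algorithm 2 repeats it. The choices in lines 1–3 are specified in the proofs of Theorems 1 and 4.

> **Algorithm 1** *Reduce*
>
> **Require:** $G(V,E,W)$ with $m>32n$ edges. **Ensure:** $G'$.
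>
> 1. Let $p$ be the power of $1/2$ with $8n/m\le p<16n/m$, and fix the distribution of a $p$-sample.
> 2. Find a set $A$ with $\{e:\tau_e\le1/4\}\subseteq A\subseteq\{e:\tau_e\le1/2\}$.
> 3. Choose signs $\sigma\in\{\pm1\}^A$ with small $\Delta(\sigma)$.
> 4. If more than half of the signs are positive, replace $\sigma$ by $-\sigma$.
> 5. Form $G'$ by multiplying the weight of each $e\in A$ by $1+\sigma_e$ and discarding edges of weight zero.

> **Algorithm 2** *Sparsify*
>
> **Require:** $G(V,E,W)$ and $d\ge32$. **Ensure:** $H$.
>
> 1. $H\leftarrow G$.
> 2. While $H$ has more than $dn$ edges, set $H\leftarrow\textit{Reduce}(H)$.

We first show that the vectors $t_e$ meet the hypotheses of a Kadison–Singer type theorem.

**Lemma 1.** *For every $p$-sample, $\sum_{e\in E}\tau_e\le n/p$. If $\tau_e\le1/2$ for all $e\in A$, then*

$$\|t_e\|^2\le2p\quad(e\in A),\qquad\sum_{e\in A}t_et_e^T\preceq4I .$$

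*Proof.* By (3), $\operatorname{tr}Q\le\mathbb E|S|/p^2=n/p$.

Let $e$ and $g$ be distinct edges. Since $G$ is simple, they have at least three endpoints in total. Hence $(\Pi_S)_{eg}\neq0$ with probability at most $p^3$. The Cauchy–Schwarz inequality gives

$$Q_{eg}^2\le p^{-4}\cdot p^3\cdot\mathbb E\big[(\Pi_S)_{eg}^2\big].$$

An orthogonal projection satisfies $\sum_g(\Pi_S)_{eg}^2=(\Pi_S)_{ee}$. Therefore

$$\sum_{g\ne e}Q_{eg}^2\le p^{-1}\,\mathbb E\big[(\Pi_S)_{ee}\big]=p\tau_e .$$

For $e\in A$ it follows that $\|t_e\|^2\le p\tau_e/(1-\tau_e)^2\le2p$.

Finally, $\mathbb E[P_S]=p^2I$, so (3) gives $0\preceq Q\preceq I$. Then $0\preceq D\preceq I$ as well, and $\|Q-D\|\le1$. For every $z\in\mathbb R^E$,

$$\sum_{e\in A}\langle t_e,z\rangle^2\le4\|(Q-D)z\|^2\le4\|z\|^2 .\qquad\square$$

For a fault set $F$ and $x\in\mathbb R^V$, define $a=a(F,x)\in\mathbb R^E$ by

$$a_e=\begin{cases}\langle b_e,x\rangle,&e\notin E_F,\\0,&e\in E_F.\end{cases} \tag{6}$$

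Then $\|a\|^2=x^TL_{G-F}x$. The key lemma says that $Q$ almost fixes every such vector. On the surviving edges the residual is smaller by a second factor of $p|F|$. This extra factor is the reason that faults cost $fn/\epsilon$ edges instead of $fn/\epsilon^2$.

**Lemma 2.** *Let $a=a(F,x)$ and $r=(I-Q)a$. Then*

$$\|r\|^2\le p|F|\,\|a\|^2,\qquad\sum_{e\notin E_F}r_e^2\le(p|F|)^2\,\|a\|^2 .$$

*Proof.* Say that $S$ is *hit* if it contains a vertex of $F$ or both endpoints of an edge of $F$. Let $Z_e$ be the event that $e\in E(S)$ and $S$ is hit. Every edge satisfies $\Pr[Z_e]\le p^2$. If $e\notin E_F$, then $e$ and any one element of $F$ together involve at least three vertices. A union bound gives

$$\Pr[Z_e]\le p^3|F|\qquad(e\notin E_F). \tag{7}$$

Consider the random vector $z=(P_S-\Pi_S)a$. It is supported on $E(S)$, and $r=\mathbb E[z]/p^2$. It is the component of $P_Sa$ orthogonal to the range of $\Pi_S$, so $\|z\|\le\|P_Sa\|$.

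If $S$ is not hit, then $E(S)\cap E_F=\emptyset$. In that case $P_Sa=P_SBx$ lies in the range of $\Pi_S$, and $z=0$. Since $a$ vanishes on $E_F$, inequality (7) yields

$$\mathbb E\|z\|^2\le\sum_{e\notin E_F}a_e^2\Pr[Z_e]\le p^3|F|\,\|a\|^2. \tag{8}$$

The coordinate $z_e$ vanishes outside the event $Z_e$. By the Cauchy–Schwarz inequality,

$$r_e^2\le p^{-4}\Pr[Z_e]\,\mathbb E[z_e^2].$$

Summing over all edges, with $\Pr[Z_e]\le p^2$ and (8), proves the first claim. Summing over $e\notin E_F$, with (7) and (8), proves the second. $\square$

The signs will come from the following result. Its bound does not depend on the dimension, which is essential because the vectors $t_e$ lie in $\mathbb R^E$.

**Theorem 2** (Kyng et al., 2020; Ezeunala & Jiang, 2026). *For any vectors $u_1,\dots,u_k\in\mathbb R^N$ there are signs $\sigma_i\in\{\pm1\}$ with*

$$\Big\|\sum_i\sigma_iu_iu_i^T\Big\|\le4\,\Big\|\sum_i\|u_i\|^2u_iu_i^T\Big\|^{1/2}.$$

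*For rational vectors, signs satisfying this inequality with $13$ in place of $4$ can be found in deterministic polynomial time.*

The algorithmic statement, due to Ezeunala and Jiang, is needed only for the running time in Theorem 1. We can now analyze one round.

**Theorem 3.** *The output $G'$ of Algorithm 1 has at most $3m/4$ edges. For every fault set $F$ and every $x\in\mathbb R^V$,*

$$\big|x^T(L_{G'-F}-L_{G-F})x\big|\le\big(\Delta(\sigma)+10p|F|\big)\,x^TL_{G-F}x .$$

*Proof.* Lemma 1 gives $\sum_e\tau_e\le n/p\le m/8$. At most $m/2$ edges can therefore have $\tau_e>1/4$, and so $|A|\ge m/2$. At least half of $A$ is discarded, which proves the size bound. Line 4 does not change $\Delta(\sigma)$.

Fix $F$ and $x$, and let $a$ and $r$ be as in Lemma 2. Then

$$x^T(L_{G'-F}-L_{G-F})x=\sum_{e\in A}\sigma_ea_e^2 .$$

Define the predictions $\hat a_e=\langle t_e,a\rangle$ for $e\in A$. By the definition of $\Delta$,

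$$\Big|\sum_{e\in A}\sigma_e\hat a_e^2\Big|\le\Delta(\sigma)\|a\|^2. \tag{9}$$

Since $Qa=a-r$, we have

$$\hat a_e=\frac{a_e-r_e-\tau_ea_e}{1-\tau_e}=a_e-\frac{r_e}{1-\tau_e},$$

and hence $|\hat a_e-a_e|\le2|r_e|$. Lemma 1 also gives $\|\hat a\|\le2\|a\|$.

On the destroyed edges $a_e=0$. The first bound of Lemma 2 gives

$$\sum_{e\in A\cap E_F}|\hat a_e^2-a_e^2|\le4\|r\|^2\le4p|F|\,\|a\|^2. \tag{10}$$

On the surviving edges we use the Cauchy–Schwarz inequality and the second bound of Lemma 2:

$$\sum_{e\in A\setminus E_F}|\hat a_e^2-a_e^2|\le2\Big(\sum_{e\notin E_F}r_e^2\Big)^{1/2}\big(\|\hat a\|+\|a\|\big)\le6p|F|\,\|a\|^2. \tag{11}$$

Adding (9), (10) and (11) proves the theorem. $\square$

*Proof of Theorem 1.* We implement one round and then add up the errors.

**The sample.** Let $q$ be the power of two with $n\le q<2n$, and identify $V$ with a subset of the field $\mathbb F_q$. Since $p$ is a power of $1/2$ and $p\ge8n/m>1/q$, the number $pq$ is an integer. Fix $X\subseteq\mathbb F_q$ of size $pq$. Let $S=\{v:h(v)\in X\}$, where $h$ is a uniformly random polynomial over $\mathbb F_q$ of degree at most two. The values of $h$ at three distinct points are independent and uniform. So $S$ is a $p$-sample, on a probability space of size $q^3<8n^3$.

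For rational weights, enumerating this space computes each $\tau_e$ exactly. It also computes each $Q_{eg}$ as a rational multiple of $\sqrt{W(e)W(g)}$. We take $A=\{e:\tau_e\le1/2\}$.

**The signs.** By Lemma 1, $\sum_{e\in A}\|t_e\|^2t_et_e^T\preceq8pI$. For arbitrary real weights, Theorem 2 therefore provides signs with $\Delta(\sigma)\le4\sqrt{8p}$.

For the polynomial time construction, compute rational vectors $u_e$ with $\|u_e-t_e\|\le p/m$. Then $\|u_e\|\le3\sqrt p$, and the matrix with rows $u_e^T$ has norm at most $2+p/\sqrt m\le3$. The algorithm of Theorem 2 finds signs with

$$\Big\|\sum_{e\in A}\sigma_eu_eu_e^T\Big\|\le13\sqrt{81p}=117\sqrt p .$$

The rounding error is at most

$$\sum_{e\in A}\|t_et_e^T-u_eu_e^T\|\le\sum_{e\in A}\|t_e-u_e\|\big(\|t_e\|+\|u_e\|\big)\le5\sqrt p .$$

In both cases $\Delta(\sigma)\le122\sqrt p$.

**The iteration.** Let $G=G_0,\dots,G_\ell=H$ be the graphs produced by Algorithm 2. Let $m_i$ be the number of edges of $G_i$, and let $p_i$ be the parameter used on $G_i$. Theorem 3 gives $\ell=O(\log n)$. Each round at most doubles the weights, so the total running time is polynomial.

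For $i<\ell$ we have $m_i>(4/3)^{\ell-1-i}dn$, and hence $p_i<(16/d)(3/4)^{\ell-1-i}$. Summing the geometric series,

$$\sum_{i<\ell}\sqrt{p_i}\le\frac{30}{\sqrt d},\qquad\sum_{i<\ell}p_i\le\frac{64}{d}. \tag{12}$$

Let $F$ be any fault set of $G$. When we apply Theorem 3 to $G_i$, we omit from $F$ the edges already discarded, which can only decrease $|F|$. The relative error between $G_{i+1}-F$ and $G_i-F$ is at most $\eta_i=122\sqrt{p_i}+10p_i|F|$. By (12),

$$s:=\sum_{i<\ell}\eta_i\le\frac{3660}{\sqrt d}+\frac{640|F|}{d}.$$

If $s\le1/2$, then

$$\prod_{i<\ell}(1-\eta_i)\ge1-s,\qquad\prod_{i<\ell}(1+\eta_i)\le \exp(s)\le1+2s, \tag{13}$$

and so $H-F\approx_{2s}G-F$. This proves the first assertion with $C=7320$. For the second, take $d=\lceil4C^2/\epsilon^2+2Cf/\epsilon\rceil$. $\square$

### 3.2. A Nearly Linear Time Algorithm

With random signs, the vectors $t_e$ appear only in the analysis. The algorithm needs just rough estimates of the numbers $\tau_e$, and its running time bound does not depend on the number of faults.

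**Theorem 4.** *There is a randomized implementation of Algorithm 2 with expected running time $\tilde O(m)$ that w.h.p. returns a subgraph $H$ with at most $dn$ edges. For a constant $C'$, the following hold whenever the stated error is at most $1$.*

*(a) W.h.p., every fault set $F$ satisfies $H-F\approx_\eta G-F$ with $\eta=C'\big(\sqrt{\log n/d}+|F|/d\big)$.*

*(b) For each fixed fault set $F$ with $|F|\le d/64$, w.h.p. $H-F\approx_\eta G-F$ with $\eta=C'\sqrt{\log n/d}$.*

*Consequently, it constructs $f$-FT $(1\pm\epsilon)$-spectral sparsifiers with $O(fn/\epsilon+n\log n/\epsilon^2)$ edges, and weakly $f$-FT ones with $O(fn+n\log n/\epsilon^2)$ edges.*

Part (b) rests on the fact that edges with small $\tau_e$ keep a small weighted effective resistance after any small set of faults.

**Lemma 3.** *Suppose $p|F|\le1/4$, $e\notin E_F$ and $\tau_e\le1/2$. Then $b_eb_e^T\preceq4p\,L_{G-F}$.*

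*Proof.* Let $a=a(F,x)$, and suppose $e\in E(S)$. If $S$ is not hit, then $P_Sa$ lies in the range of $\Pi_S$. In that case

$$a_e^2=\langle\Pi_S\mathbf 1_e,P_Sa\rangle^2\le(\Pi_S)_{ee}\|P_Sa\|^2 .$$

Since $0\le(\Pi_S)_{ee}\le1$, the following holds whether or not $S$ is hit:

$$a_e^2\le\big((\Pi_S)_{ee}+\mathbf 1[S\text{ is hit}]\big)a_e^2+\sum_{g\in E(S)\setminus\{e\}}a_g^2 .$$

Take expectations conditioned on $e\in E(S)$. By (7), $S$ is hit with conditional probability at most $p|F|$. Each edge $g\ne e$ lies in $E(S)$ with conditional probability at most $p$. Hence

$$a_e^2\le(\tau_e+p|F|)\,a_e^2+p\|a\|^2\le\tfrac34a_e^2+p\|a\|^2 .$$

Thus $\langle b_e,x\rangle^2\le4p\,x^TL_{G-F}x$ for every $x$. $\square$

We also need a standard tail bound.

**Theorem 5** (Tropp, 2012). *Let $M_1,\dots,M_k$ be symmetric $N\times N$ matrices with $\|\sum_iM_i^2\|\le\nu$, and let $\sigma_i$ be independent uniform signs. Then, for all $\theta\ge0$,*

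$$\Pr\Big[\Big\|\sum_i\sigma_iM_i\Big\|\ge\theta\Big]\le2N\exp\big(-\theta^2/(2\nu)\big).$$

*Proof of Theorem 4.* In each round, let $S$ contain every vertex independently with probability $p$. In line 3, use fresh independent uniform signs.

**Finding $A$.** Color the vertices independently and uniformly with $k=2/p$ colors. If the endpoints of $e$ have different colors, let $S_e$ be the union of their two color classes, and put

$$X_e=\frac{k}{k-1}\,W(e)R_{G[S_e]}(e).$$

Otherwise put $X_e=0$. Given two distinct endpoint colors, every other vertex belongs to $S_e$ independently with probability $2/k=p$. So $S_e$ has the distribution of $S$ conditioned on $e\in E(S)$. It follows that $\mathbb E[X_e]=\tau_e$ and $0\le X_e\le2$. By Hoeffding's inequality, the average of $X_e$ over $O(\log n)$ colorings is w.h.p. within $1/20$ of $\tau_e$ for every $e$.

The algorithm of Spielman & Srivastava (2011) approximates all edge resistances of a connected graph within a factor $1\pm1/10$, in nearly linear time and with probability at least $2/3$. Taking medians over $O(\log n)$ runs makes it succeed w.h.p. We apply it to the components of the subgraphs induced by pairs of colors.

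Let $A$ consist of the edges whose resulting estimate of $\tau_e$ is at most $3/8$. If $\tau_e\le1/4$, the estimate is at most $1.1\cdot0.3<3/8$. If $\tau_e>1/2$, it is at least $0.9\cdot0.45>3/8$. Thus $A$ satisfies line 2 w.h.p. We report failure if $|A|<m/2$, so there are always $O(\log n)$ rounds.

**Running time.** We have $k\le m/(4n)\le n$. One coloring therefore defines $\binom k2\le m$ subgraphs, with $(k-1)n\le m$ vertices in total. An edge with differently colored endpoints lies in one of these subgraphs. With probability $1/k$ an edge is monochromatic, and it then lies in $k-1$ of them. The expected total number of edges is at most $2m$. Each round thus takes expected time $\tilde O(m)$.

**Part (a).** Condition on the earlier rounds and on a valid set $A$. By Lemma 1, Theorem 5 applies to the matrices $t_et_e^T$ with $\nu=8p$ and $N\le n^2$. Hence w.h.p. $\Delta(\sigma)=O(\sqrt{p\log n})$ in every round. This event does not involve $F$. Theorem 3, with (12) and (13), now gives (a).

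**Part (b).** Fix $F$ with $|F|\le d/64$. Every round has $p<16/d$, so $p|F|\le1/4$. Condition as before, write $G$ for the current graph, and let $L=L_{G-F}$. For $e\in A\setminus E_F$, the vector $b_e$ lies in the range of $L$. Put $u_e=(L^+)^{1/2}b_e$. Then $\sum_eu_eu_e^T\preceq I$, and Lemma 3 gives $\|u_e\|^2\le4p$. By Theorem 5 with $\nu=4p$, w.h.p.

$$\Big\|\sum_{e\in A\setminus E_F}\sigma_eu_eu_e^T\Big\|=O\big(\sqrt{p\log n}\big).$$

This norm is unchanged by line 4, and it bounds the relative error between $G'-F$ and $G-F$. A union bound over the rounds, with (12) and (13), gives (b). $\square$

### 3.3. Using the Sparsifiers on a Changing Graph

Suppose that the graph at time $j$ is $G-F_j$. We store $H$ and one activity flag for each vertex and edge. A failure or a recovery changes one flag, and the active part of $H$ is $H-F_j$.

Theorem 1 holds for all fault sets at once. The update sequence may therefore be arbitrarily long, and it may depend on $H$ and on all earlier outputs. The error at time $j$ is governed by the current number $|F_j|$ of faults. If that number becomes too large for a while, the guarantee returns when enough faults are repaired.

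## 4. FT Cut Sparsifiers and Lower Bounds

**Definition 2.** *A re-weighted subgraph $H$ of $G$ is an $f$-**FT** $(1\pm\epsilon)$-**cut sparsifier** if, for every fault set $F$ with $|F|\le f$, the weight of each cut in $H-F$ is within a factor $1\pm\epsilon$ of its weight in $G-F$. The VFT and EFT versions restrict $F$ as in Definition 1.*

Cut weights are Laplacian quadratic forms at indicator vectors. Theorems 1 and 4 therefore apply to cut sparsifiers unchanged. The weaker requirement does not allow asymptotically fewer edges.

**Theorem 6.** *Let $n\ge3$, $f\ge1$ and $0<\epsilon\le1/4$. Over all weighted $n$-vertex graphs, the worst-case number of edges needed by an $f$-FT $(1\pm\epsilon)$-sparsifier is*

$$\Theta\big(\min\{n^2,\ fn/\epsilon+n/\epsilon^2\}\big).$$

*This holds for spectral and for cut sparsifiers, and also for their VFT and EFT versions.*

*Proof.* The upper bound follows from Theorem 1 and from the choice $H=G$. For the lower bound it suffices to treat *VFT* and *EFT* cut sparsifiers.

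Andoni et al. (2016) proved that, for $1/\sqrt n<\epsilon\le1/4$, some $n$-vertex graph requires $\Omega(n/\epsilon^2)$ edges in every $(1\pm\epsilon)$-cut sparsifier. By monotonicity in $\epsilon$, the empty fault set already forces $\Omega(\min\{n^2,n/\epsilon^2\})$ edges.

For the other term we delete the heaviest edges at a vertex. Prabhu et al. (2026) use the same kind of attack on coresets. Let $G$ be the complete graph with unit weights, and first assume $f\le n-2$. Let $H$ be an $f$-*EFT* ($f$-*VFT*) cut sparsifier of $G$, and let $v$ be a vertex with $k$ neighbors in $H$. We must have $k>f$. Otherwise, deleting those $k$ edges (neighbors) would isolate $v$ in $H$ but not in $G$.

The total weight at $v$ in $H$ is at most $(1+\epsilon)(n-1)$. Let $F$ consist of the $f$ heaviest edges of $H$ at $v$ (their other endpoints). This removes at least an $f/k$ fraction of that weight. In $G-F$, the cut around $v$ has weight $n-1-f$. Hence

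$$\Big(1-\frac fk\Big)(1+\epsilon)(n-1)\ge(1-\epsilon)(n-1-f).$$

Since $(1-\epsilon)/(1+\epsilon)\ge1-2\epsilon$, this gives $f/k\le2\epsilon+f/(n-1)$. Therefore

$$k\ge\min\Big\{\frac f{4\epsilon},\ \frac{n-1}2\Big\}.$$

This holds at every vertex, so $H$ has $\Omega(\min\{n^2,fn/\epsilon\})$ edges. For $f>n-2$, the case $f=n-2$ already gives $\Omega(n^2)$. The larger of the two lower bounds has the claimed order. $\square$

Take $f=\lceil\sqrt n\rceil$, $\epsilon=n^{-1/4}$ and $\rho=n$. Then (2) is $O(n^{3/2}\log^5n)$, while the complete graph needs $\Omega(n^{7/4})$ edges. The main theorem of Zhu et al. (2019) must therefore be read as a weak guarantee.

For the weak guarantee, the term $fn$ in Theorem 4(b) is necessary when $f\le n-2$. Consider $\lfloor n/(f+2)\rfloor$ disjoint cliques on $f+2$ vertices each. For each edge, some set of $f$ vertices, and some set of $f$ edges, leaves it as the only edge at one endpoint. Each of the $\Omega(fn)$ edges must then be kept w.h.p.

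## 5. Stability Bounds for Subsequent Tasks

Accuracy bounds proved for static spectral sparsifiers (Sadhanala et al., 2016; Calandriello et al., 2018) now hold for all fault sets simultaneously. We record one such bound for problem (1). Its proof is a standard perturbation argument.

**Corollary 1.** *Let $H$ be the $f$-FT $(1\pm\epsilon)$-spectral sparsifier of Theorem 1. For any $F$ with $|F|\le f$, any $y$ and any $\lambda>0$, let $\hat\beta$ and $\tilde\beta$ solve (1) on $G-F$ and $H-F$, respectively. Then*

$$\|\tilde\beta-\hat\beta\|^2\le\frac{\epsilon^2}{4(1-\epsilon)}\,\lambda\,\hat\beta^TL_{G-F}\hat\beta .$$

*Proof.* Write $L=L_{G-F}$, $\tilde L=L_{H-F}$, $\delta=\tilde\beta-\hat\beta$ and $\|z\|_L^2=z^TLz$. The optimality conditions give $(I+\lambda\tilde L)\delta=\lambda(L-\tilde L)\hat\beta$. Take the inner product with $\delta$ and use $-\epsilon L\preceq L-\tilde L\preceq\epsilon L$. This yields

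$$\|\delta\|^2\le\lambda\Big(\epsilon\|\delta\|_L\|\hat\beta\|_L-(1-\epsilon)\|\delta\|_L^2\Big).$$

Maximizing the right side over the value of $\|\delta\|_L$ proves the claim. $\square$

## 6. Conclusion and Future Work

The optimal size of *FT* spectral and cut sparsifiers is $\Theta(\min\{n^2,\ fn/\epsilon+n/\epsilon^2\})$, for vertex, edge and mixed faults. The upper bound comes from averaging projections over random induced subgraphs, which reduces all fault sets to one rank-one discrepancy problem. The results are theoretical, and we have not optimized the constants.

Our nearly linear time algorithm attains the optimal size when $f\ge(\log n)/\epsilon$. We do not obtain both optimal size and nearly linear time for smaller $f$. We also leave open the exact size of weakly *FT* sparsifiers when $1/\epsilon\ll f\ll(\log n)/\epsilon^2$. A further direction is the model of Bodwin et al. (2024), in which up to $f$ edges may fail at every vertex.
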